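# Finite-Sample and Rate-Optimal Control of Directional Missed Discovery Rates under Normal Noise and a Minimum Shift Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the diagnosis of many data streams, one may wish to bound the proportions of missed upward and downward shifts at separate levels while making few false discoveries. He, Kang, Xiang and Qiu (2024) achieved this up to $o(1)$ errors in a hidden Markov model with normal noise. We strengthen their result for $m$ streams with independent standard normal noise and a known lower bound $\delta$ on the size of nonzero shifts. Our procedure either certifies its diagnosis or calls for a full inspection, and it controls both rates for every $m$ and every such shift vector. In three-state hidden Markov models with transition probabilities bounded away from zero and levels that are feasible with a fixed margin, it certifies with probability tending to one. Its expected number of false discoveries then exceeds the oracle's by $O(me^{-\delta\sqrt{\log m}})$, uniformly over the shift distributions. When the two levels sum to less than one, this rate is minimax optimal up to a constant factor. A variant needs no minimum shift size. Under the same feasibility condition, it is asymptotically optimal for all stationary ergodic shifts and a broad class of known non-normal or correlated noise laws.

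**Keywords:** compound decisions, deconvolution, fault classification, hidden Markov models, minimax rate, missed discovery rate

## 1 Introduction

A modern production line may be watched by thousands of sensors. Once a control chart gives an out-of-control (OC) signal, the engineer must decide which data streams have shifted and in which direction. A missed shift leaves a fault in place, and a false discovery wastes effort on an in-control (IC) stream. This has led to procedures that minimize the expected number of false discoveries (EFD) under a bound on the missed discovery rate (Cai and Sun 2017; Li et al. 2020; Xiang et al. 2021; He et al. 2023). Jeng et al. (2019) studied a related exceedance criterion.

The closest work to ours is He et al. (2024), who bounded the marginal missed discovery rates (mMDRs) of the two directions separately. They derived the oracle rule in a three-state hidden Markov model (HMM). Their Theorem 2 states that, under independent normal noise and regularity conditions, a plug-in rule meets both levels up to $o(1)$ and has $1+o(1)$ times the oracle's EFD. It gives no guarantee for a finite number of streams and no rate, and it requires the HMM to be correct. The authors also list optimality under non-normal noise as an open problem.

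Results on neighboring problems do not fill these gaps. The theory of testing and classification in nonparametric HMMs (Abraham et al. 2022; Gassiat et al. 2023) concerns other criteria and estimates the model under a nonsingular transition matrix, which excludes independent streams. Our problem also involves the unknown number of signals, whose estimation was studied by Jin and Cai (2007) and Carpentier and Verzelen (2019). For dense signals of size $\delta$, the separation distances in the latter paper correspond to an accuracy of $e^{-c\delta\sqrt{\log m}}$ with $c$ unspecified. The recent bounds for the mass of an isolated atom in arXiv:2612.13478 also match only up to a constant in the exponent.

We give a new procedure and prove the following. The first three results assume independent normal noise and a known minimum shift size $\delta$.

1. If uncertified diagnoses lead to a full inspection, both rates are controlled in finite samples, with no probability model for the shifts (Theorem 1).
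2. In HMMs with positive transition probabilities and levels feasible with a fixed margin, both $o(1)$ terms of He et al. (2024) become $O(e^{-\delta\sqrt{\log m}})$. No smoothness, moment or rank condition is needed (Theorem 2).
3. If the levels sum to less than one, no procedure improves this rate uniformly by more than a constant factor (Theorem 3).
4. If no rate is required, the minimum shift size, the Markov property and normality can all be dropped. Under the same feasibility condition, it suffices that the shifts are stationary ergodic and that the noise has a known mixing law that permits deconvolution (Theorem 4).

Several ingredients have earlier sources. Choosing a rule by estimating its loss without labels goes back to Robbins (1951). It underlies the universal denoisers of Weissman et al. (2005) and Sivaramakrishnan and Weissman (2008), from which we borrow the conditioning on neighbors and the sliding-window argument, and the selection method of Chen et al. (2025). Tightening an estimated constraint is standard in Neyman–Pearson classification (Rigollet and Tong 2011). The main new tools are a bounded estimator of directional error counts whose bias has the optimal order (Proposition 1) and a matching perturbation of the shift distribution (Lemma 5).

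Section 2 describes the procedure, Section 3 states its properties, and Section 4 discusses limitations. All proofs are in the Appendix.

## 2 Proposed Methodology

### 2.1 Problem Formulation

We observe

$$X_i=\mu_i+Z_i,\qquad i=1,\dots,m, \tag{1}$$

where the noise is independent of the shift vector $\boldsymbol\mu$. Except in Subsection 3.2, the $Z_i$ are independent $N(0,1)$ variables with density $\varphi$, and each $\mu_i$ belongs to

$$S=S_{-1}\cup S_0\cup S_1=(-\infty,-\delta]\cup\{0\}\cup[\delta,\infty)$$

for a known $\delta>0$. With $n$ OC observations of unit variance, $X_i$ is $\sqrt n$ times their mean, and $\delta$ is $\sqrt n$ times the smallest shift. The status of stream $i$ is $\theta_i=\operatorname{sgn}\mu_i$.

A rule $\boldsymbol d$ is a possibly randomized function of $\boldsymbol X$ with values in $\{0,\pm1\}^m$. For $k=0,\pm1$, let

$$m_k=\#\{i:\theta_i=k\},\qquad M_k(\boldsymbol d)=\#\{i:\theta_i=k,\ d_i\ne k\}.$$

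Then $\mathrm{EFD}=\mathrm EM_0$, and $\mathrm{mMDR}_k=\mathrm EM_k/\mathrm Em_k$ for $k=\pm1$. Fix levels $\alpha_{\pm1}\in(0,1)$, put $\alpha_0=0$, and define

$$G_k(\boldsymbol d)=\frac{M_k(\boldsymbol d)-\alpha_km_k}{m}=\frac1m\sum_{i=1}^m I(\theta_i=k)\{1-\alpha_k-I(d_i=k)\}. \tag{2}$$

The constraint $\mathrm{mMDR}_k\le\alpha_k$ is equivalent to $\mathrm EG_k\le0$.

In the HMM of He et al. (2024), $(\theta_i)$ is a Markov chain with initial distribution $\boldsymbol\pi^0$ and transition matrix $\mathcal T=(a_{kl})$. Given the chain, the $\mu_i$ are independent with laws $h_{\theta_i}$. We allow $h_k$ to be any probability measure on $S_k$.

### 2.2 The Oracle Benchmark

For a law $P$ of $\boldsymbol\mu$, define

$$\mathrm{EFD}^*=\inf\{\mathrm{EFD}(\boldsymbol d):\ \mathrm{mMDR}_k(\boldsymbol d)\le\alpha_k,\ k=\pm1\}.$$

The infimum is over all rules, including those that use knowledge of $P$. Under the conditions of their Theorem 1, the Lagrangian rule of He et al. (2024) attains it. We measure the deficiency of a rule by

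$$\Delta(\boldsymbol d;P)=\max\Big\{0,\ \mathrm{mMDR}_1(\boldsymbol d)-\alpha_1,\ \mathrm{mMDR}_{-1}(\boldsymbol d)-\alpha_{-1},\ \frac{\mathrm{EFD}(\boldsymbol d)-\mathrm{EFD}^*}{m}\Big\}.$$

The levels are *feasible with margin* $s>0$ if some rule $\boldsymbol d^\circ$ has $\mathrm{mMDR}_k(\boldsymbol d^\circ)\le\alpha_k-s$ for $k=\pm1$. This quantifies the strict feasibility assumed in Proposition 1 of He et al. (2024).

For $a>0$, let $\mathcal P_m(a,s)$ be the class of HMMs in which all $a_{kl}\ge a$ and the levels are feasible with margin $s$. A *fixed model* is a choice of $(\boldsymbol\pi^0,\mathcal T,h_1,h_{-1})$ that does not depend on $m$ and belongs to $\mathcal P_m(a,s)$ for all large $m$. Throughout,

$$r=r_m=\exp(-\delta\sqrt{\log m}).$$

### 2.3 The Data-Driven Procedure

We first construct an observable substitute for the indicator $I(\theta_i=k,\ X_i\in J)$.

**Proposition 1.** *There is a constant $C_1$, depending only on $\delta$, with the following property. For every $T\ge\max(2,4\delta)$ and every finite Borel partition $\mathcal J$ of $\mathbb R$, there are real functions $\psi_{k,J}$, $k=0,\pm1$, $J\in\mathcal J$, such that*

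$$\sum_{J\in\mathcal J}\big|\mathrm E\psi_{k,J}(u+Z_1)-I(u\in S_k)P(u+Z_1\in J)\big|\le b:=C_1e^{-\delta T}\quad\text{for all }u\in S, \tag{3}$$

$$\sup_x|\psi_{k,J}(x)|\le B:=\exp(T^2/2+C_1T). \tag{4}$$

The proof gives the functions explicitly. We use them with

$$T=\sqrt{\log m}-C_1-6\delta,\quad L=\lceil\log m\rceil,\quad m'=\lceil mr\rceil,\quad \mathcal I=\{m'+L+1,\dots,m-L\}.$$

The partition $\mathcal J$ consists of $\lceil2\sqrt{\log m}/r\rceil$ equal subintervals of $[-\sqrt{\log m},\sqrt{\log m}]$ and the two tails. Let $Y_i$ be the member of $\mathcal J$ that contains $X_i$.

Write $\|\cdot\|$ for the $\ell^1$ norm and $\circ$ for the entrywise product. For a nonnegative vector $\mathbf x$, let $\langle\mathbf x\rangle=\mathbf x/\|\mathbf x\|$, with $\langle\mathbf 0\rangle$ uniform. Let $\mathcal W$ be the set of probability vectors on $\{0,\pm1\}$ whose entries are multiples of $1/\lceil4/r\rceil$. Every probability vector is within distance $r$ of $\mathcal W$. Finally, set

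$$D=|\mathcal W||\mathcal J|,\qquad \gamma=\frac{\min(\alpha_1,\alpha_{-1})}m,\qquad t_m=\log\frac{6\{D(L+1)+1\}}{\gamma},$$

$$\varepsilon=b+D(B+1)\sqrt{\frac{2(L+1)t_m}{m}}+\frac{m'+2L}{m}. \tag{5}$$

**The Data-Driven Procedure**

1. *Fit a working HMM to the first $m'$ streams.* Compute
$$\hat n_k(J)=\frac1{m'}\sum_{i\le m'}\psi_{k,J}(X_i),\qquad \hat P(J,J')=\frac1{m'-1}\sum_{i<m'}I(Y_i=J,\ Y_{i+1}=J'),$$
and put $\hat q_k=\langle(\hat n_k)_+\rangle$. Let $\hat\Pi$ minimize $\|\hat P-\sum_{k,l}\Pi_{kl}\,\hat q_k\otimes\hat q_l\|$ over nonnegative $3\times3$ matrices whose entries sum to one. Normalize its rows to obtain $\hat{\mathcal T}$. Put $\hat\ell(J)=\langle(\hat q_k(J))_k\rangle$.

2. *Summarize the neighbors of each $i\in\mathcal I$.* Start from $\hat{\mathbf u}_{i-L}=\hat{\mathbf v}_{i+L}=(1,1,1)^\top$ and run
$$\hat{\mathbf u}_{j+1}=\hat{\mathcal T}^\top\{\hat{\mathbf u}_j\circ\hat\ell(Y_j)\},\qquad \hat{\mathbf v}_{j-1}=\hat{\mathcal T}\{\hat{\mathbf v}_j\circ\hat\ell(Y_j)\} \tag{6}$$
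until both reach index $i$. Let $W_i$ be the point of $\mathcal W$ nearest to $\langle\hat{\mathbf u}_i\circ\hat{\mathbf v}_i\rangle$. It does not involve $X_i$. Call $\xi_i=(W_i,Y_i)$ the *cell* of stream $i$.

3. *Estimate the errors of all cell-based rules.* Put
$$\hat N_k(w,J)=\frac1m\sum_{i\in\mathcal I}I(W_i=w)\psi_{k,J}(X_i).$$
For a map $p$ from cells to probability vectors on $\{0,\pm1\}$, define
$$\hat G_k(p)=\sum_\xi\hat N_k(\xi)\{1-\alpha_k-p_k(\xi)\}.$$

4. *Solve the linear program*
$$\min_p\ \hat G_0(p)\quad\text{subject to}\quad\hat G_1(p)\le-3\varepsilon,\quad\hat G_{-1}(p)\le-3\varepsilon. \tag{7}$$
If it has a solution $\hat p$, draw $\hat d_i$ from $\hat p(\xi_i)$ independently for $i\in\mathcal I$, set the remaining $\hat d_i$ to $0$, and declare the diagnosis *certified*. Otherwise set $\hat{\boldsymbol d}=\mathbf 0$ and do not certify.

Ties are broken lexicographically. If $T<\max(2,4\delta)$, $m'<3$ or $\mathcal I$ is empty, we also set $\hat{\boldsymbol d}=\mathbf 0$ and do not certify. The procedure uses neither $a$ nor $s$, and (7) has only $3D=m^{o(1)}$ variables.

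## 3 Theoretical Studies

### 3.1 Normal Cases with Independent Noise

Let $\mathcal C$ denote the event that the diagnosis is certified.

**Theorem 1.** *For every $m\ge2$ and every nonrandom $\boldsymbol\mu\in S^m$,*

1. *with probability at least $1-\gamma$, $\ M_k(\hat{\boldsymbol d})I(\mathcal C)\le\alpha_km_k$ for both $k=\pm1$;*
2. *$\mathrm E\{M_k(\hat{\boldsymbol d})I(\mathcal C)\}\le\alpha_km_k$ for $k=\pm1$.*

Suppose that all streams are inspected when there is no certificate, so that no shift is missed in that case. Then both mMDRs are controlled under every law of $\boldsymbol\mu$ on $S^m$, however poor the working HMM is.

An option of this kind cannot be avoided in general. If the $\mu_i$ are independent and uniform on $\{\pm\delta\}$, the Neyman–Pearson lemma shows that no rule meets both levels when $2\delta<z_{\alpha_1}+z_{\alpha_{-1}}$, where $z_\alpha$ is the upper normal quantile.

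The next theorem shows that the option is rarely used when the levels are feasible. Here $\hat{\boldsymbol d}$ is evaluated as an ordinary rule and gets no credit for inspection.

**Theorem 2.** *There is a constant $C$ such that, for all sufficiently large $m$ and all $P\in\mathcal P_m(a,s)$, we have $P(\mathcal C)\ge1-Cr_m^2$ and*

1. *$\mathrm{mMDR}_k(\hat{\boldsymbol d})\le\alpha_k$ for $k=\pm1$;*
2. *$\mathrm{EFD}(\hat{\boldsymbol d})\le\mathrm{EFD}^*+Cmr_m$.*

*Both $C$ and the threshold for $m$ depend only on $\delta,a,s,\alpha_{\pm1}$. Moreover, in every fixed model,*

$$\mathrm{mMDR}_k(\hat{\boldsymbol d})=\alpha_k-O(r_m),\quad k=\pm1,\qquad \mathrm{EFD}(\hat{\boldsymbol d})/\mathrm{EFD}^*=1+O(r_m).$$

The rate $r_m$ is faster than every power of $1/\log m$ and slower than every power of $1/m$. It cannot be improved.

**Theorem 3.** *Assume that $\alpha_1+\alpha_{-1}<1$.*

1. *If $a<1/3$ and $s<\min(\alpha_1,\alpha_{-1})$, there are $c,C>0$ such that, for all large $m$,*
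$$c\,e^{-\delta\sqrt{\log m}}\le\inf_{\boldsymbol d}\sup_{P\in\mathcal P_m(a,s)}\Delta(\boldsymbol d;P)\le C\,e^{-\delta\sqrt{\log m}}.$$
2. *Let $P$ be a fixed model in which $h_{\pm1}$ have densities at least $c_0|u|^{-2q}$ on $S_{\pm1}$, for some $c_0>0$ and some integer $q\ge1$. Consider any sequence of procedures that satisfies part 2 of Theorem 1 for all $\boldsymbol\mu\in S^m$ and certifies with $P$-probability $1-o(r_m)$. Then, under $P$, its EFD is at least $\mathrm{EFD}^*+cmr_m$ for some $c>0$ and all large $m$.*

Part 1 applies to all rules, including those that assume the HMM. The guarantee of Theorem 1 therefore costs nothing in the minimax rate. Part 2 shows that, among procedures with this guarantee, ours has the best order in each model that satisfies the tail condition.

### 3.2 Non-Normal Cases and Correlated Noise

We now allow arbitrary real shifts in (1) and replace normality by the following condition.

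**Condition N.** The noise $(Z_i)_{i\in\mathbb Z}$ is stationary and strongly mixing, with a known law and a continuous marginal distribution. The characteristic function of every finite subvector is nonzero on a dense set.

Examples include independent $t$ errors, independent gamma errors and stationary Gaussian autoregressive errors. He et al. (2024) examined noise of these three types by simulation. The benchmark is still the best rule based on $\boldsymbol X$.

**Theorem 4.** *Under Condition N, there is a sequence of rules $\check{\boldsymbol d}$, depending only on $\alpha_{\pm1}$ and the noise law, with the following property. Let $(\mu_i)_{i\in\mathbb Z}$ be any stationary ergodic process with $P(\theta_0=k)>0$ for $k=\pm1$. Assume that, for some $s>0$, the levels are feasible with margin $s$ for all large $m$. Then*

1. *$\mathrm{mMDR}_k(\check{\boldsymbol d})\le\alpha_k+o(1)$ for $k=\pm1$;*
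2. *$\mathrm{EFD}(\check{\boldsymbol d})=\mathrm{EFD}^*+o(m)$.*

The rule solves a program like (7), with cells formed from slowly growing windows of observations.

## 4 Concluding Remarks

Under independent normal noise and a known minimum shift size, the two directional rates can be controlled without a model for the shifts. Under the conditions of Theorems 2 and 3, the same procedure approaches the HMM oracle at the minimax rate.

These results concern new procedures and do not give a rate for the plug-in rule of He et al. (2024). The constants in (5) are conservative, so certification may require a very large $m$, and we have not studied numerical performance. Sharper constants, adaptation to an unknown $\delta$, and optimal rates under non-normal noise remain open.

## Appendix: Proofs

Positive constants $c,C$ may change from line to line. In A.1 they depend only on $\delta$. Later they may also depend on $a,s,\alpha_{\pm1}$, and in Lemma 4 and A.4 on the fixed model. The imaginary unit is $\mathrm i$.

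For a Borel function $g:\mathbb R\to[-1,1]$, its *smoothing* $F(z)=\int g(x)\varphi(x-z)\,dx$ is entire. The identity $\varphi(x-\mathrm iy)=\varphi(x)e^{\mathrm ixy+y^2/2}$ gives

$$|F(x+\mathrm iy)|\le e^{y^2/2},\qquad|F(\mathrm iy)-F(-\mathrm iy)|\le2|y|e^{y^2/2}. \tag{8}$$

### A.1 Proof of Proposition 1

Fix $g$, and let $F$ be its smoothing. We approximate $I(u\in S_k)F(u)$ by an analytic function and then deconvolve that function.

*Step 1: approximation.* Let $\omega(z)=\cos(T\sqrt{z^2-\delta^2})$. This even entire function is the classical extremal function of van der Maas (1954). See Eremenko and Yuditskii (2007) for the related approximation of the sign function.

We have $|\omega(u)|\le1$ for real $|u|\ge\delta$, and $\omega(\mathrm iy)=\cosh(T\sqrt{y^2+\delta^2})$. Since $(\operatorname{Im}\sqrt{z^2-\delta^2})^2\le(\operatorname{Im}z)^2+\delta^2$, we also have $|\omega(z)|\le e^{T(|\operatorname{Im}z|+\delta)}$. For $|y|\le T$,

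$$\sqrt{y^2+\delta^2}-\delta\ge\frac{y^2}{T+2\delta}\ge\frac{2y^2}{3T},$$

and therefore

$$e^{y^2/2}/\omega(\mathrm iy)\le2e^{-\delta T}e^{-y^2/6}. \tag{9}$$

Following the pattern of Hermite's interpolation formula, define

$$A(z)=\frac1\pi\int_{-T}^T\frac{F(z)-F(\mathrm iy)\omega(z)/\omega(\mathrm iy)}{z-\mathrm iy}\,dy+\frac2\pi F(z)\arctan\frac zT.$$

The integrand is entire in $z$, so $A$ is analytic for $|\operatorname{Im}z|<T$. It is real on $\mathbb R$.

For real $u\ne0$ we have $\pi^{-1}\int_{-T}^T(u-\mathrm iy)^{-1}dy=\operatorname{sgn}u-(2/\pi)\arctan(u/T)$. Hence, by (8) and (9), for $|u|\ge\delta$,

$$|A(u)-\operatorname{sgn}(u)F(u)|=\left|\frac{\omega(u)}\pi\int_{-T}^T\frac{F(\mathrm iy)\,dy}{\omega(\mathrm iy)(u-\mathrm iy)}\right|\le Ce^{-\delta T}.$$

Pairing $y$ with $-y$ and using $\omega(0)\le e^{\delta T}$ gives

$$|A(0)|=\left|\frac1\pi\int_0^T\frac{F(\mathrm iy)-F(-\mathrm iy)}{\mathrm iy}\,\frac{\omega(0)}{\omega(\mathrm iy)}\,dy\right|\le C.$$

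Now let $|\operatorname{Im}z|\le T/2$. On the closed unit disc about $z$, the numerator in the definition of $A$ has modulus at most $3e^{T(|\operatorname{Im}z|+1)}$. The integrand at $z$ is at most twice this bound. This is immediate if $|z-\mathrm iy|\ge1/2$, and otherwise it follows from the maximum principle on the disc. The arctangent is bounded in this strip. Thus $|A(z)|\le Ce^{T(|\operatorname{Im}z|+2)}$.

Put $Q=\omega/\omega(0)$. Then $Q(0)=1$, $|Q(u)|\le2e^{-\delta T}$ for real $|u|\ge\delta$, and $|Q(z)|\le2e^{T|\operatorname{Im}z|}$. Define

$$U_0=F(0)Q,\qquad U_{\pm1}=\tfrac12\big[F-F(0)Q\pm\{A-A(0)Q\}\big].$$

The preceding bounds show that

$$\sup_{u\in S}|U_k(u)-I(u\in S_k)F(u)|\le Ce^{-\delta T},\qquad|U_k(z)|\le Ce^{T(|\operatorname{Im}z|+2)}\ \text{ for }|\operatorname{Im}z|\le T/2. \tag{10}$$

*Step 2: deconvolution.* Let $T'=T+2\delta+6$ and $\chi(t)=\min\{1,(T'+1-|t|)_+\}$. Let $K_1,K_2,K_3$ have Fourier transforms $\chi(t)e^{t^2/2}$, $\chi(t)$ and $1/\cosh(Tt/2)$, respectively. Define $\psi_k^g=U_k*K_1$. Then $\mathrm E\psi_k^g(u+Z_1)=(U_k*K_2)(u)$.

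By the Cauchy–Schwarz inequality and Plancherel's identity, $\|K\|_{L^1}\le\|\hat K\|_{L^2}+\|\hat K'\|_{L^2}$, where $\hat K$ is the Fourier transform of $K$. Applying this to $K_1$ and using (10) gives $|\psi_k^g|\le\exp(T^2/2+CT)$.

The Poisson formula for a strip states that $U_k=\tilde U_k*K_3$ on $\mathbb R$, where $\tilde U_k(x)$ is the average of $U_k(x+\mathrm iT/2)$ and $U_k(x-\mathrm iT/2)$. The transform of $K_3-K_3*K_2$ is $\{1-\chi(t)\}/\cosh(Tt/2)$, so this function has $L^1$ norm at most $CTe^{-TT'/2}$. Consequently,

$$\sup_{\mathbb R}|U_k-U_k*K_2|\le CT\exp\{T(T/2+2)-TT'/2\}\le Ce^{-\delta T}.$$

With (10), this gives $|\mathrm E\psi_k^g(u+Z_1)-I(u\in S_k)F(u)|\le Ce^{-\delta T}$ on $S$.

The construction is linear in $g$. Let $\psi_{k,J}$ correspond to the indicator of $J$. Applying the last bound to all $g$ that equal $+1$ or $-1$ on each member of $\mathcal J$ proves (3). ∎

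### A.2 Proof of Theorem 1

We may assume that Steps 1–4 are carried out. The unobserved counterparts of $\hat N_k$ and $\hat G_k$ are

$$N_k(\xi)=\frac1m\sum_{i\in\mathcal I}I(\theta_i=k,\ \xi_i=\xi),\qquad\bar G_k(p)=\sum_\xi N_k(\xi)\{1-\alpha_k-p_k(\xi)\}. \tag{11}$$

Let $e_i(k,J)=\psi_{k,J}(X_i)-I(\theta_i=k,X_i\in J)$. Then

$$\hat N_k(w,J)-N_k(w,J)=\frac1m\sum_{i\in\mathcal I}I(W_i=w)e_i(k,J),$$

where $|e_i(k,J)|\le B+1$ and $\sum_J|\mathrm Ee_i(k,J)|\le b$.

Split $\mathcal I$ into its $L+1$ residue classes modulo $L+1$. Fix a class $\mathcal R$ and condition on all $X_j$ with $j\notin\mathcal R$. For $i\in\mathcal R$, the $W_i$ are then fixed, and the $e_i$ are independent with unchanged laws. By Hoeffding's inequality, with probability at least $1-2e^{-t_m}$,

$$\Big|\sum_{i\in\mathcal R}I(W_i=w)\{e_i(k,J)-\mathrm Ee_i(k,J)\}\Big|\le(B+1)\sqrt{2|\mathcal R|t_m}.$$

Take a union bound over $k,w,J,\mathcal R$, and use $\sum_{\mathcal R}|\mathcal R|^{1/2}\le\{(L+1)m\}^{1/2}$. With probability at least $1-6D(L+1)e^{-t_m}$, we obtain

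$$\sup_p|\hat G_k(p)-\bar G_k(p)|\le\|\hat N_k-N_k\|\le\varepsilon-\frac{m'+2L}m,\qquad k=0,\pm1. \tag{12}$$

On $\mathcal C$, the conditional mean of $G_k(\hat{\boldsymbol d})$ given $\boldsymbol X$ is within $(m'+2L)/m$ of $\bar G_k(\hat p)$. By Hoeffding's inequality again, the deviation from this mean exceeds $\sqrt{t_m/(2m)}\le\varepsilon$ with probability at most $2e^{-t_m}$. Hence there is an event $\mathcal E$ of probability at least $1-\gamma$ on which (12) holds and, if $\mathcal C$ occurs,

$$|G_k(\hat{\boldsymbol d})-\hat G_k(\hat p)|\le2\varepsilon,\qquad k=0,\pm1. \tag{13}$$

On $\mathcal E\cap\mathcal C$, (7) and (13) give $G_{\pm1}(\hat{\boldsymbol d})\le-\varepsilon\le-1/m$. Thus $M_kI(\mathcal C)\le(\alpha_km_k-1)_+$ on $\mathcal E$, which proves part 1. Since $\gamma m_k\le\min(1,\alpha_km_k)$,

$$\mathrm E\{M_kI(\mathcal C)\}\le(\alpha_km_k-1)_++\gamma m_k\le\alpha_km_k.\qquad∎$$

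### A.3 Proof of Theorem 2

The choices in Subsection 2.3 give

$$b\le Cr,\qquad B/\sqrt m\le e^{-6\delta T}\le Cr^6,\qquad|\mathcal J|\le Cr^{-1}\sqrt{\log m},\qquad|\mathcal W|\le Cr^{-2}.$$

It follows that $r\le\varepsilon\le Cr$. Let $H_i$ be the vector with entries $H_i^k=P(\theta_i=k\mid\boldsymbol X)$.

The first lemma compares cell-based rules with the oracle. It holds for any joint law of $(\boldsymbol\theta,\boldsymbol X)$.

**Lemma 1.** *Let $\mathcal I\subset\{1,\dots,m\}$, let $\xi_i$, $i\in\mathcal I$, be functions of $\boldsymbol X$ with values in a finite set, and define $\bar G_k$ by (11). Suppose that, for some map $\eta$,*

$$\frac1m\sum_{i\in\mathcal I}\mathrm E\|H_i-\eta(\xi_i)\|+\frac{m-|\mathcal I|}m\le\kappa,$$

*and that some rule $\boldsymbol d^\circ$ has $\mathrm EG_{\pm1}(\boldsymbol d^\circ)\le-\sigma<0$. Then for each $\tau\in(0,1]$ there is a nonrandom $p$ with*

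$$\mathrm E\bar G_{\pm1}(p)\le2\kappa-\tau\sigma,\qquad\mathrm E\bar G_0(p)\le\mathrm{EFD}^*/m+2\tau+2\kappa.$$

*Proof.* Take a feasible rule whose EFD is at most $\mathrm{EFD}^*+m\tau$, and replace it by $\boldsymbol d^\circ$ with probability $\tau$. The resulting rule $\boldsymbol d$ has $\mathrm EG_{\pm1}\le-\tau\sigma$ and $\mathrm EG_0\le\mathrm{EFD}^*/m+2\tau$. Set

$$p_k(\xi)=\frac{\sum_{i\in\mathcal I}P(d_i=k,\ \xi_i=\xi)}{\sum_{i\in\mathcal I}P(\xi_i=\xi)},$$

with an arbitrary choice when the denominator vanishes.

In $\mathrm EG_k(\boldsymbol d)$ and $\mathrm E\bar G_k(p)$, conditioning on $\boldsymbol X$ replaces $I(\theta_i=k)$ by $H_i^k$. Dropping the indices outside $\mathcal I$ and replacing $H_i^k$ by $\eta_k(\xi_i)$ changes each quantity by at most $\kappa$. The two resulting expressions are equal by the definition of $p$. ∎

Now let $P\in\mathcal P_m(a,s)$. Write $f_k=h_k*\varphi$, $f=\sum_kf_k$ and $q_k(J)=\int_Jf_k$. For $x\in J$, put $\ell(x)=\langle(f_k(x))_k\rangle$ and $\bar\ell(x)=\langle(q_k(J))_k\rangle$. We need three preliminary facts.

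First, for nonnegative vectors $\mathbf x\ne\mathbf 0$ and $\mathbf y$,

$$\|\langle\mathbf x\rangle-\langle\mathbf y\rangle\|\le2\|\mathbf x-\mathbf y\|/\|\mathbf x\|. \tag{14}$$

Second,

$$\int\|\ell-\bar\ell\|f\le Cr. \tag{15}$$

Indeed, by (14), the bounded intervals contribute at most $2r\sum_k\int|f_k'|\le6r$. On the right tail, the $f$-integral of the distance from $\ell$ to the unit vector of state $1$ is at most $4P(Z_1>\sqrt{\log m})\le4/\sqrt m$. The same bound holds for $\bar\ell$, which is the $f$-average of $\ell$ there. The left tail is symmetric.

Third, since $a_{kl}\ge a$, Doeblin's coupling gives the following *covariance bound*. A function of $(\theta_j,X_j)_{j\le i}$ and a function of $(\theta_j,X_j)_{j\ge i+n}$, both bounded by one, have covariance at most $2(1-a)^n$ in absolute value.

**Lemma 2.** *For large $m$, with probability at least $1-Cr^2$,*

$$\max_k\|\hat q_k-q_k\|+\|\hat{\mathcal T}-\mathcal T\|\le Cr. \tag{16}$$

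*Proof.* Apply Proposition 1 with the trivial partition and a constant $T$ for which $b\le1/6$. This gives functions $\psi_k$, bounded by a constant $B_0$, with $|\int\psi_kf_l-I(k=l)|\le1/6$.

For $\mathbf x\in\mathbb R^3$, choose $k$ with $|x_k|\ge\|\mathbf x\|/3$. Integrating against $\psi_k$ yields $\int|\sum_lx_lf_l|\ge\|\mathbf x\|/(6B_0)$. Since $\|\sum_lx_lq_l\|=\int|\mathbf x^\top\bar\ell|f$, (15) shows that $\|\sum_lx_lq_l\|\ge c\|\mathbf x\|$ for large $m$. Applying this in each of two coordinates gives, for every real $3\times3$ matrix $R$,

$$\Big\|\sum_{k,l}R_{kl}\,q_k\otimes q_l\Big\|\ge c\|R\|. \tag{17}$$

Let $\bar\pi_k$ and $\tilde\pi_k$ be the averages of $P(\theta_i=k)$ over $i\le m'$ and over $i<m'$. Both are at least $a/2$. By (3), $\|\mathrm E\hat n_k-\bar\pi_kq_k\|\le b$. Also $\mathrm E\hat P=\sum\Pi_{kl}\,q_k\otimes q_l$ with $\Pi_{kl}=\tilde\pi_ka_{kl}$. The covariance bound gives

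$$\sum_k\mathrm E\|\hat n_k-\mathrm E\hat n_k\|+\mathrm E\|\hat P-\mathrm E\hat P\|\le\frac{C(|\mathcal J|B+|\mathcal J|^2)}{\sqrt{m'}}\le Cr^3.$$

By Markov's inequality, all these deviations are at most $r$ with probability at least $1-Cr^2$.

On that event, (14) gives $\|\hat q_k-q_k\|\le Cr$. The objective in Step 1 is then at most $Cr$ at $\Pi$, and hence also at $\hat\Pi$. It follows that $\|\sum(\hat\Pi_{kl}-\Pi_{kl})q_k\otimes q_l\|\le Cr$. Now (17) gives $\|\hat\Pi-\Pi\|\le Cr$, and (14) applied to each row completes the proof. ∎

The next lemma is a perturbation bound for smoothing probabilities, of the kind studied by De Castro et al. (2017).

**Lemma 3.** *Run Step 2 with nonrandom values of $(\hat{\mathcal T},\hat q)$ that satisfy (16), and put $\eta(w,J)=\langle w\circ\hat\ell(J)\rangle$. For large $m$, we have $\mathrm E\|H_i-\eta(\xi_i)\|\le Cr$ for all $i\in\mathcal I$.*

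*Proof.* Let $E_j=\|\ell(X_j)-\hat\ell(Y_j)\|$. The density of $X_j$ is at most $f$, so (14)–(16) give

$$\mathrm EE_j\le\int\|\ell-\bar\ell\|f+2\sum_k\|\hat q_k-q_k\|\le Cr.$$

By the forward–backward formula, $H_i=\langle\mathbf u_i\circ\mathbf v_i\circ\ell(X_i)\rangle$. Here $\mathbf u_1=\boldsymbol\pi^0$, $\mathbf v_m=(1,1,1)^\top$, and the vectors follow (6) with $\mathcal T$ and $\ell(X_j)$. For large $m$, all entries of $\hat{\mathcal T}$ are at least $a/2$. Thus each of $\mathbf u_j$ ($j\ge2$), $\mathbf v_j$, $\hat{\mathbf u}_j$ and $\hat{\mathbf v}_j$ is positive, with ratios of entries at most $2/a$.

Let $d_H(\mathbf x,\mathbf y)=\log\max_{k,l}\{x_ky_l/(x_ly_k)\}$ be Hilbert's projective distance. Entrywise multiplication by a positive vector preserves it. By Birkhoff (1957), a matrix with entries in $[a,1]$ contracts it by the factor $\rho=(1-a)/(1+a)$.

Scale $\hat{\mathbf u}_j$ to have largest entry one. The vectors $\mathcal T^\top\{\hat{\mathbf u}_j\circ\ell(X_j)\}$ and $\hat{\mathcal T}^\top\{\hat{\mathbf u}_j\circ\hat\ell(Y_j)\}$ then have entries at least $a^2/4$ and differ by at most $C(r+E_j)$. Therefore

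$$d_H(\mathbf u_{j+1},\hat{\mathbf u}_{j+1})\le\rho\,d_H(\mathbf u_j,\hat{\mathbf u}_j)+C(r+E_j).$$

Iterating from $j=i-L$ gives $\mathrm Ed_H(\mathbf u_i,\hat{\mathbf u}_i)\le C(\rho^L+r)\le Cr$. The same argument applies to $\mathbf v_i$.

The distance $d_H$ is subadditive under entrywise products, and $\|\langle\mathbf x\rangle-\langle\mathbf y\rangle\|\le2d_H(\mathbf x,\mathbf y)$. Hence $\mathrm E\|\langle\mathbf u_i\circ\mathbf v_i\rangle-W_i\|\le Cr$. The entries of $\langle\mathbf u_i\circ\mathbf v_i\rangle$ are bounded below by a positive constant, so (14) gives

$$\|H_i-\eta(\xi_i)\|\le C\big(\|\langle\mathbf u_i\circ\mathbf v_i\rangle-W_i\|+E_i\big).$$

Taking expectations proves the lemma. ∎

The last lemma shows that a nearly optimal rule must use nearly all of both error budgets.

**Lemma 4.** *In a fixed model $P$ and for large $m$, we have $\mathrm{EFD}^*\ge cm$, and every rule satisfies*

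$$\alpha_k-\mathrm{mMDR}_k(\boldsymbol d)\le C\Delta(\boldsymbol d;P),\qquad k=\pm1.$$

*Proof.* For $i\ge2$, the forward–backward formula gives $H_i^k/H_i^0\le a^{-2}f_k(X_i)/f_0(X_i)$. Hence, for every $R>0$,

$$P(\theta_i=k,d_i=k)\le\int_{\{f_k>Rf_0\}}f_k+Ra^{-2}P(\theta_i=0,d_i=k).$$

Suppose first that $\boldsymbol d$ is feasible. For large $m$, the left sides sum to at least $(1-\alpha_k)am/4$. Choose $R$ so that the integral is at most $(1-\alpha_k)a/8$. Then $\sum_iP(\theta_i=0,d_i=k)\ge cm$, which proves the first claim.

Let $x=\alpha_k-\mathrm{mMDR}_k(\boldsymbol d)$, and change each decision $k$ to $0$ with probability $x$. The new rule is feasible, and its EFD is smaller by at least $cmx$. Thus $cx\le\Delta(\boldsymbol d;P)$.

For a general rule with deficiency $\Delta$, use $\boldsymbol d^\circ$ instead with probability $\Delta/(\Delta+s)$. This makes the rule feasible and changes each mMDR and $\mathrm{EFD}/m$ by at most $\Delta/s$. The feasible case now gives the result. ∎

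*Proof of Theorem 2.* Fix a nonrandom fit that satisfies (16). By Lemma 3, Lemma 1 applies with $\kappa=Cr$, $\sigma=as/2$ and $\tau=(2\kappa+5\varepsilon)/\sigma$. It gives a map $p$ with $\mathrm E\bar G_{\pm1}(p)\le-5\varepsilon$ and $\mathrm E\bar G_0(p)\le\mathrm{EFD}^*/m+Cr$.

The summands of $\bar G_k(p)$ depend on windows of $2L+1$ streams, so the covariance bound gives $\operatorname{Var}\bar G_k(p)\le CL/m$. By Chebyshev's inequality, with probability at least $1-CL/(m\varepsilon^2)\ge1-Cr^2$,

$$\text{some }p\text{ satisfies }\ \bar G_{\pm1}(p)\le-4\varepsilon\ \text{ and }\ \bar G_0(p)\le\mathrm{EFD}^*/m+Cr. \tag{18}$$

For a given fit, this event depends only on $(\theta_j,X_j)_{j>m'}$. Since $P(\theta_{m'+1}=k)\ge a$, the conditional law of these variables given the first $m'$ streams is at most $1/a$ times their unconditional law. Together with Lemma 2, this shows that (18) holds for the actual fit with probability at least $1-Cr^2$.

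On the intersection of this event with $\mathcal E$, (12) shows that $p$ is feasible in (7). Hence $\mathcal C$ occurs, $G_{\pm1}(\hat{\boldsymbol d})\le-\varepsilon$, and

$$G_0(\hat{\boldsymbol d})\le\hat G_0(p)+2\varepsilon\le\bar G_0(p)+3\varepsilon\le\mathrm{EFD}^*/m+Cr.$$

The intersection has probability at least $1-Cr^2$, and $|G_k|\le1$ always. Taking expectations gives part 2. It also gives $\mathrm EG_{\pm1}(\hat{\boldsymbol d})\le-r+Cr^2\le0$ for large $m$, which is part 1. The statements for a fixed model follow from Lemma 4. ∎

### A.4 Proof of Theorem 3

As is usual in deconvolution lower bounds (Fan 1991), we use a perturbation that has no low frequencies. Ours is supported on $S$. On smoothings, it acts as if IC mass had been turned into upward and downward shifts of size zero.

**Lemma 5.** *Fix an integer $q\ge1$, and put $\lambda=e^{-\delta T}/(2\delta)^{2q-1}$. For large $T$ there is a signed measure $\nu$ on $S$, with mass $-\lambda$ at zero and a density $v$ satisfying $|v(u)|\le|u|^{-2q}$ elsewhere, such that*

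1. *$\int e^{\mathrm itu}\,d\nu(u)=0$ for $|t|\le T$;*
2. *$\int_{S_k}F\,d\nu=\lambda F(0)/2+o(\lambda)$ as $T\to\infty$, for $k=\pm1$, uniformly over the smoothings $F$ in (8);*
3. *$\int(1+x^{2q})(\nu*\varphi)^2(x)\,dx\le CT^{2q}e^{-T^2}$.*

*Proof.* On the plane slit along $S_1\cup S_{-1}$, let $\zeta(z)=\sqrt{\delta^2-z^2}$ be the branch with positive real part, and put

$$\Psi(z)=\frac{e^{-T\zeta(z)}}{z\{\delta+\zeta(z)\}^{2q-1}}.$$

The inequality $|\delta^2-z^2|\ge|z|^2-\delta^2$ gives $\operatorname{Re}\zeta\ge|\operatorname{Im}z|$ and $|\delta+\zeta|\ge|z|$. Thus

$$|\Psi(z)|\le e^{-T|\operatorname{Im}z|}|z|^{-2q}. \tag{19}$$

The function $\Psi$ is odd and satisfies $\Psi(\bar z)=\overline{\Psi(z)}$. Its only pole is at zero, with residue $\lambda$. For $|u|\ge\delta$, define $v(u)=\pi^{-1}\operatorname{Im}\Psi(u+\mathrm i0)$. Then $v$ is even, it obeys the stated bound, and the jump of $\Psi$ across the slits is $2\pi\mathrm iv$.

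For part 1, apply the residue theorem to $e^{\mathrm itz}\Psi(z)$ in a large slit disc. By (19), the contribution of the circle tends to zero when $|t|\le T$. Hence $\int e^{\mathrm itu}v(u)\,du=\lambda$.

For part 2, integrate $F\Psi$ around the slit half-strip $\{\operatorname{Re}z>0,\ |\operatorname{Im}z|<2\delta\}\setminus S_1$, indented at zero. The contributions are as follows.

- The slit contributes $2\pi\mathrm i\int_{S_1}Fv$.
- The shrinking indentation contributes $-\pi\mathrm i\lambda F(0)$.
- The horizontal sides contribute $O(e^{-2\delta T})$, and the far end contributes zero in the limit, by (8) and (19).
- On the imaginary axis, pair $y$ with $-y$ and use (8) and the oddness of $\Psi$. The contribution has modulus at most $C\int_0^{2\delta}e^{-T\sqrt{\delta^2+y^2}}dy=o(\lambda)$.

These contributions sum to zero, which proves the claim for $k=1$. The case $k=-1$ follows by reflection.

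For part 3, the transform $\hat\nu$ is bounded uniformly in $T$. Its derivatives of orders $1,\dots,q$ are bounded in $L^2$, because $|v(u)|\le|u|^{-2q}$. All these functions vanish on $(-T,T)$. By Leibniz's rule, $\hat\nu(t)e^{-t^2/2}$ and its $q$th derivative have $L^2$ norms at most $CT^qe^{-T^2/2}$. Plancherel's identity completes the proof. ∎

*Proof of Theorem 3.* Let $P$ be a fixed model as in part 2. Take $T=\sqrt{\log m}+2\delta$ in Lemma 5, so that $\lambda$ is a constant multiple of $r$.

*Step 1: the alternative law.* Let $\Lambda=\{1,\dots,m\}$ if the $\mu_i$ are i.i.d. under $P$, and let $\Lambda$ be the set of even indices otherwise. Put $O=(\mu_j)_{j\notin\Lambda}$. Given $O$, the $\mu_i$ with $i\in\Lambda$ are independent. Their laws $\Gamma_i$ are mixtures of $h_0,h_1,h_{-1}$ with weights at least $a^2$.

Define $P'$ by keeping the law of $O$ and replacing each $\Gamma_i$ by

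$$\Gamma_i'=\Gamma_i+\beta\nu,\qquad\beta=a^2c_0.$$

For large $m$, these are probability measures on $S$. By part 2 of Lemma 5, $\Gamma_i'(S_k)=\Gamma_i(S_k)+O(r)$.

We have $(\Gamma_i*\varphi)(x)\ge c/(1+x^{2q})$. Part 3 of Lemma 5 therefore bounds the $\chi^2$ divergence of $\Gamma_i'*\varphi$ from $\Gamma_i*\varphi$ by $CT^{2q}e^{-T^2}$. The Kullback–Leibler divergence is no larger. By its additivity and Pinsker's inequality, the total variation distance between the two laws of $(O,\boldsymbol X)$ is at most

$$C(mT^{2q}e^{-T^2})^{1/2}\le CT^qr^2=o(r). \tag{20}$$

*Step 2: the change in the constraints.* Fix any rule $\boldsymbol d$, and consider the $i$th summand in (2). If $i\notin\Lambda$, its expectations under $P$ and $P'$ differ by $o(r)$, by (20).

For $i\in\Lambda$, let $F_{ik}$ be the smoothing of

$$x\mapsto1-\alpha_k-P(d_i=k\mid X_i=x,\ \boldsymbol X_{-i}),$$

where the probability refers only to the randomization of the rule. The expectations of the summand under $P$ and $P'$ are $\mathrm E\int_{S_k}F_{ik}\,d\Gamma_i$ and $\mathrm E'\int_{S_k}F_{ik}\,d\Gamma_i'$.

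The last integral is a function of $(O,\boldsymbol X_{-i})$ bounded by one, so replacing $\mathrm E'$ by $\mathrm E$ costs $o(r)$. By Lemma 5, the second expectation therefore exceeds the first by $\beta\lambda\,\mathrm EF_{ik}(0)/2+o(r)$, uniformly in $i$ and $\boldsymbol d$.

A stream cannot be assigned both directions, so $F_{i,1}(0)+F_{i,-1}(0)\ge1-\alpha_1-\alpha_{-1}>0$. Since $|\Lambda|\ge m/3$, for large $m$ every rule satisfies

$$\sum_{k=\pm1}\{\mathrm E'G_k(\boldsymbol d)-\mathrm EG_k(\boldsymbol d)\}\ge cr.$$

Now $\mathrm E'G_k\le\{\mathrm{mMDR}_k(\boldsymbol d;P')-\alpha_k\}_+$, and Lemma 4 gives $-\mathrm EG_k\le C\Delta(\boldsymbol d;P)$. We conclude that

$$\max\big\{\Delta(\boldsymbol d;P),\ \mathrm{mMDR}_1(\boldsymbol d;P')-\alpha_1,\ \mathrm{mMDR}_{-1}(\boldsymbol d;P')-\alpha_{-1}\big\}\ge cr. \tag{21}$$

*Step 3: proof of part 2.* By (20), the procedure certifies with probability $1-o(r)$ under both laws. Under both, $\mathrm Em_k\ge cm$. Its mMDRs are therefore at most $\alpha_k+o(r)$ under both laws. In (21), the EFD term of $\Delta(\boldsymbol d;P)$ must then be at least $cr$.

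*Step 4: proof of part 1.* The upper bound follows from Theorem 2. For the lower bound, take i.i.d. uniform states. Let $h_1$ be a mixture of the uniform law on $[R,R+1]$ and the density $\delta u^{-2}$ on $S_1$, and let $h_{-1}$ be its reflection.

Choose $R$ large and the positive weight of the second component small. Then the rule $d_i=\operatorname{sgn}X_i$ has $\mathrm{mMDR}_k<\alpha_k-s$ for $k=\pm1$. The law $P'$ is also i.i.d. By part 2 of Lemma 5, its state probabilities and the mMDRs of the sign rule differ from those under $P$ by $O(r)$. Both laws thus belong to $\mathcal P_m(a,s)$ for large $m$, and (21) gives the lower bound. ∎

### A.5 Proof of Theorem 4

*Step 1: construction.* For an integer $j\ge1$, partition $\mathbb R$ into the dyadic intervals of length $2^{-j}$ in $[-j,j)$ and the two tails. Let $\xi_i^{(j)}$ record the intervals that contain $X_{i-j},\dots,X_{i+j}$. Its $D_j$ possible values are boxes. We extend them to the compact cube $\Omega=[-\infty,\infty]^{2j+1}$ by adding $\pm\infty$ to the tails. Write $\mathbf Z=(Z_{-j},\dots,Z_j)$.

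We claim that the functions $\mathbf u\mapsto\mathrm E\psi(\mathbf u+\mathbf Z)$, $\psi\in C(\Omega)$, are dense in $C(\Omega)$. Suppose that a finite signed measure annihilates all of them. Then its convolution with the law of $\mathbf Z$ is zero. The cube is a disjoint union of translation-invariant faces, each a point or a Euclidean space, so the same holds for the restriction of the measure to each face. By Condition N, the Fourier transform of each restriction vanishes on a dense set, and hence everywhere. The measure is therefore zero, and the claim follows from the Hahn–Banach theorem.

Let $\chi_{\pm1}(u)=\min\{1,(\pm ju)_+\}$ and $\chi_0=1-\chi_1-\chi_{-1}$. For each box $\xi$, the function $\chi_k(u_0)P(\mathbf u+\mathbf Z\in\xi)$ is continuous on $\Omega$, because the noise has a continuous marginal distribution. Choose $\psi_{k,\xi}\in C(\Omega)$ such that $\mathrm E\psi_{k,\xi}(\mathbf u+\mathbf Z)$ approximates it uniformly within $1/(jD_j)$. With $\mathcal I=\{j+1,\dots,m-j\}$, put

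$$\hat N_k(\xi)=\frac1m\sum_{i\in\mathcal I}\psi_{k,\xi}(X_{i-j},\dots,X_{i+j}),$$

and define $N_k$ by (11). Then

$$\|\mathrm E(\hat N_k-N_k\mid\boldsymbol\mu)\|\le\frac1j+\frac1m\#\{i\le m:0<|\mu_i|<1/j\}.$$

For fixed $j$, the covariance inequality for bounded strongly mixing variables bounds the conditional variance of every $\hat N_k(\xi)-N_k(\xi)$ by a number $V_j(m)\to0$ that does not depend on $\boldsymbol\mu$.

Choose $j=j(m)\to\infty$ so slowly that $j/m\to0$ and $D_jV_j(m)^{1/2}\to0$. This choice depends only on the noise law. Since $P(0<|\mu_0|<1/j)\to0$,

$$\mathrm E\|\hat N_k-N_k\|\to0. \tag{22}$$

Let $\check{\boldsymbol d}$ be given by Step 4 of the procedure, using these cells and estimates and with $\varepsilon=0$.

*Step 2: comparison with the oracle.* Fix $\tau\in(0,1)$, and put $\sigma=s\min_{k=\pm1}P(\theta_0=k)$. By martingale convergence, $P(\theta_0=k\mid\xi_0^{(l)})$ tends in $L^2$ to $P(\theta_0=k\mid X_n,\ n\in\mathbb Z)$ as $l\to\infty$.

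For $l<i\le m-l$, the $\sigma$-field of $\boldsymbol X$ lies between that of $\xi_i^{(l)}$ and that of the whole sequence. By stationarity and the projection property of conditional expectations, $P(\theta_i=k\mid\xi_i^{(l)})$ approximates $H_i^k$ at least as closely. Hence, for a large fixed $l$ and all large $m$, Lemma 1 applies to the cells $\xi_i^{(l)}$, $i\in\mathcal I$, with $\kappa=\tau\sigma/4$. It gives $p=p_m$ with

$$\mathrm E\bar G_{\pm1}(p)\le-\tau\sigma/2,\qquad\mathrm E\bar G_0(p)\le\mathrm{EFD}^*/m+3\tau.$$

The process $(\mu_i,Z_i)$ is the product of an ergodic process and a mixing process, so it is ergodic. There are finitely many cells of level $l$, and the ergodic theorem gives $\bar G_k(p)=\mathrm E\bar G_k(p)+o_P(1)$.

The cells of level $j(m)$ eventually refine those of level $l$. By (22), $p$ is then feasible in the linear program with probability tending to one. On that event, (22) and Hoeffding's inequality for the randomization give $G_k(\check{\boldsymbol d})=\hat G_k(\hat p)+o_P(1)$. Therefore

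$$G_{\pm1}(\check{\boldsymbol d})\le o_P(1),\qquad G_0(\check{\boldsymbol d})\le\mathrm{EFD}^*/m+3\tau+o_P(1).$$

Since $|G_k|\le1$, we may take expectations and then let $\tau\to0$. This proves part 1 and the upper bound in part 2.

Finally, replacing $\check{\boldsymbol d}$ by $\boldsymbol d^\circ$ with a suitable probability $o(1)$ gives a feasible rule. Hence $\mathrm{EFD}(\check{\boldsymbol d})\ge\mathrm{EFD}^*-o(m)$. ∎

## References

Abraham, K., Castillo, I., and Gassiat, É. (2022). Multiple testing in nonparametric hidden Markov models: An empirical Bayes approach. *Journal of Machine Learning Research*, 23.

arXiv:2612.13478 (2026). Local latent recovery in infinite Gaussian mixtures: Sharp near-polynomial rates. Preprint.

Birkhoff, G. (1957). Extensions of Jentzsch's theorem. *Transactions of the American Mathematical Society*, 85:219–227.

Cai, T. T. and Sun, W. (2017). Optimal screening and discovery of sparse signals with applications to multistage high throughput studies. *Journal of the Royal Statistical Society, Series B*, 79:197–223.

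Carpentier, A. and Verzelen, N. (2019). Adaptive estimation of the sparsity in the Gaussian vector model. *The Annals of Statistics*, 47:93–126.

Chen, J., Lei, L., Sudijono, T., Sun, L., and Xie, T. (2025). Compound selection decisions: An almost SURE approach. arXiv:2511.11862.

De Castro, Y., Gassiat, É., and Le Corff, S. (2017). Consistent estimation of the filtering and marginal smoothing distributions in nonparametric hidden Markov models. *IEEE Transactions on Information Theory*, 63:4758–4777.

Eremenko, A. and Yuditskii, P. (2007). Uniform approximation of sgn x by polynomials and entire functions. *Journal d'Analyse Mathématique*, 101:313–324.

Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. *The Annals of Statistics*, 19:1257–1272.

Gassiat, É., Kaddouri, I., and Naulet, Z. (2023). Clustering risk in non-parametric hidden Markov and i.i.d. models. arXiv:2309.12238.

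He, Y., Kang, Y., Tsung, F., and Xiang, D. (2023). Directional fault classification for correlated high-dimensional data streams using hidden Markov models. *Journal of Quality Technology*, 55:535–549.

He, Y., Kang, Y., Xiang, D., and Qiu, P. (2024). Simultaneous optimal control of directional missed discovery rates in data stream diagnosis. Manuscript dated March 10, 2024.

Jeng, X. J., Zhang, T., and Tzeng, J.-Y. (2019). Efficient signal inclusion with genomic applications. *Journal of the American Statistical Association*, 114:1787–1799.

Jin, J. and Cai, T. T. (2007). Estimating the null and the proportion of nonnull effects in large-scale multiple comparisons. *Journal of the American Statistical Association*, 102:495–506.

Li, W., Xiang, D., Tsung, F., and Pu, X. (2020). A diagnostic procedure for high-dimensional data streams via missed discovery rate control. *Technometrics*, 62:84–100.

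Rigollet, P. and Tong, X. (2011). Neyman–Pearson classification, convexity and stochastic constraints. *Journal of Machine Learning Research*, 12:2831–2855.

Robbins, H. (1951). Asymptotically subminimax solutions of compound statistical decision problems. In *Proceedings of the Second Berkeley Symposium on Mathematical Statistics and Probability*.

Sivaramakrishnan, K. and Weissman, T. (2008). Universal denoising of discrete-time continuous-amplitude signals. arXiv:0807.3396.

van der Maas, G. J. (1954). A simplified calculation for Dolph–Tchebycheff arrays. *Journal of Applied Physics*, 25:121–124.

Weissman, T., Ordentlich, E., Seroussi, G., Verdú, S., and Weinberger, M. J. (2005). Universal discrete denoising: Known channel. *IEEE Transactions on Information Theory*, 51:5–28.

Xiang, D., Li, W., Tsung, F., Pu, X., and Kang, Y. (2021). Fault classification for high-dimensional data streams: A directional diagnostic framework based on multiple hypothesis testing. *Naval Research Logistics*, 68:973–987.
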